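# Multistage Rank Aggregation: An Approximation Scheme for Tracking Partial Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of maintaining a ranking of $n$ items against a sequence of weighted votes, each a ranking with arbitrary ties. Disagreement with the current vote and changes to the ranking are both charged in Kendall tau distance. We give a randomized polynomial time approximation scheme for the best sequence of rankings, with no restriction on the ties, the weights or the horizon. A fully polynomial scheme is impossible unless NP ⊆ BPP. For votes without ties, we also obtain an efficient $(1+\varepsilon)$-competitive learner whose preview length is independent of $n$ and of the horizon.

**Keywords:** rank aggregation, partial rankings, tracking, switching cost, approximation scheme

## 1. Introduction

Rank aggregation asks for a ranking that disagrees with given votes on as few pairs as possible. It is NP-hard (Bartholdi et al., 1989), and it has a polynomial time approximation scheme (PTAS) when the votes are permutations (Kenyon-Mathieu and Schudy, 2007). Yasutake et al. (2012) studied an online version in which the benchmark is the best *fixed* ranking. Their motivating applications, weekly rankings and recommendation, involve preferences that change over time. They also asked about votes that are only partial rankings.

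In this paper we allow both change and ties. A *vote* $\sigma$ is an ordered partition of the items into *buckets*. Permutations, top-$k$ lists, approval sets and ratings are all votes. The distance $d(\pi,\sigma)$ counts the pairs that $\pi$ and $\sigma$ order strictly and oppositely. Starting from a given ranking $\pi_0$, each trial $t=1,\dots,T$ has two parts:

1. We choose a ranking $\pi_t$ and pay the movement cost $d(\pi_{t-1},\pi_t)$.
2. We pay the loss $w_t\,d(\pi_t,\sigma_t)$, where $\sigma_t$ is a vote with rational weight $w_t\ge0$.

*Multistage rank aggregation* is the problem of minimizing the total cost, given all votes and weights. Its optimum is the natural benchmark for tracking, in the sense of Herbster and Warmuth (1998).

**Theorem 1.** *For every $\varepsilon>0$ there is a randomized polynomial time algorithm for multistage rank aggregation whose expected cost is at most $1+\varepsilon$ times the optimum.*

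To our knowledge, only constant factors were known, even for votes without ties. Table 1 lists special cases that have been studied separately. Mathieu and Mauras (2020) pose the third row as an open problem. The fourth row uses the fact that free exchanges do not help an offline list update algorithm (Reingold and Westbrook, 1996).

*Table 1: Earlier guarantees. Theorem 1 gives $1+\varepsilon$ in every row.*

| output | votes | earlier factor |
|---|---|---|
| one ranking | permutations | $1+\varepsilon$ (Kenyon-Mathieu and Schudy, 2007) |
| one ranking | top lists | $1+\varepsilon$ (Mathieu and Mauras, 2020) |
| one ranking | arbitrary ties | $3/2$ (Ailon, 2010) |
| sequence | top-1 lists, $w_t=1$ (list update) | $1.6$ (Albers et al., 1995) |
| sequence | permutations | constant, by page migration (Westbrook, 1994) |

Our algorithm starts from a constant-factor solution and improves it separately on each distance scale. Three things make this difficult. Ties let the optimum keep an item far from its reference position at no cost. Items that move together must stay synchronized. Finally, a slowly drifting item passes through every scale, so even a tiny relative loss per scale is too much.

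Several ingredients come from earlier work. The reference solution combines Westbrook's coin flipping with Ailon's RepeatChoice. Random offsets are used as in Arora (1998) and Mathieu and Mauras (2020). Reducing to additive approximation of dense subproblems follows Kenyon-Mathieu and Schudy (2007) and Arora et al. (1999).

Other related work treats different dynamic problems. Irurozki et al. (2019) estimate a drifting ranking statistically, and Alimi et al. (2025) update an aggregate as votes arrive. Fotakis et al. (2021) show that the same movement cost with the min-sum set cover loss admits no constant factor unless P = NP.

## 2. Preliminaries

A ranking $\pi$ assigns positions $\pi(u)\in[n]$. Write $u<_t v$ if $\sigma_t$ puts $u$ in an earlier bucket than $v$. In every ranking that refines $\sigma_t$, the bucket of $u$ occupies the same interval $I_t(u)=[l_t(u),r_t(u)]$.

A pair counted by $d(\pi,\sigma_t)$ is a *conflict*. Stably sorting $\pi$ by $\sigma_t$ reverses exactly the conflicts. If $\deg(u)$ is the number of conflicts containing $u$, then
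$$\operatorname{dist}(\pi(u),I_t(u))\le\deg(u),\qquad |\pi(u)-\pi(v)|\le\deg(u)+\deg(v)\ \text{ for every conflict }\{u,v\}.\tag{1}$$
The first bound follows by counting the items on each side of $u$. The second holds because every item between $u$ and $v$ conflicts with one of them. Both also apply to two rankings.

*Step $t$* is the transition from time $t-1$ to time $t$. Let $Z$ be a sequence of ordered partitions, and fix a pair.

- Put $f_t(Z)=1$ if the pair is strictly ordered at time $t$, oppositely to the last earlier time at which it was strictly ordered. We call this a *flip*.
- Put $g_t(Z)=1$ if $Z_t$ and $\sigma_t$ order the pair strictly and oppositely.

Otherwise these indicators are $0$. The cost of $Z$ is the sum of $f_t+w_tg_t$ over all pairs and steps.

Assume $\varepsilon\le1/100$. It suffices to obtain the factor $1+O(\varepsilon)$, where $O(\cdot)$ hides absolute constants. We choose a large integer $M\ge\varepsilon^{-2}$ depending on $\varepsilon$, and then a large integer $h$ depending on $\varepsilon$ and $M$.

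We normalize the instance in two ways.

- **Weights are at most 2.** Replace larger weights by $2$. Given a solution, stably sort $\pi_t$ by $\sigma_t$ at each such time. The loss vanishes and the movement grows by at most $2d(\pi_t,\sigma_t)$.
- **Each item is replaced by $11M^2$ copies,** consecutive in $\pi_0$ and tied in all votes. Copying a solution multiplies its cost by $(11M^2)^2$. Conversely, keeping a random copy of each item divides the expected cost by at least this factor.

From now on $n$ counts the copies, $X$ is a copied optimal solution, and $\mathrm{OPT}=\operatorname{cost}(X)$.

## 3. Hardness

**Theorem 2.** *Aggregating votes into one ranking reduces to multistage rank aggregation, preserving approximation schemes. Unless NP ⊆ BPP, the multistage problem has no fully polynomial randomized approximation scheme.*

**Proof.** Take $m$ votes with static optimum $C^*$. We may assume $C^*\ge1$, since the case $C^*=0$ is topological sorting. Repeat the votes for $k=\lceil mn^4/\varepsilon\rceil$ rounds with weight $w=1/(mn^2)$. The multistage optimum is at most $n^2+kwC^*\le(1+\varepsilon)kwC^*$.

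Given any solution, let $C$ be the least static cost among its rankings. A round without movement costs at least $wC$, and a round with movement costs at least $1\ge wC$. So an $\alpha$-approximate solution has $C\le\alpha(1+\varepsilon)C^*$. Static costs are polynomially bounded integers, so a fully polynomial scheme would solve the static problem exactly. ∎

## 4. Our algorithm

### 4.1. The reference sequence, the weights and the walls

*Select* each step $t$ independently with probability $w_t/2$. Let $R_0=\pi_0$. If $t$ is selected, obtain $R_t$ by stably sorting $R_{t-1}$ by $\sigma_t$. Otherwise let $R_t=R_{t-1}$. We call $R_t(u)$ the *home* of $u$. Let $\rho_t(u)$ be the number of conflicts of $R_{t-1}$ and $\sigma_t$ containing $u$.

**Lemma 3.** *The expected movement of $R$ is at most $\mathrm{OPT}$, and $\mathbf E\sum_{t,u}w_t\rho_t(u)\le4\,\mathrm{OPT}$.*

**Proof.** On each pair, $R$ flips at most as often as $X$, plus twice the number of selected votes that $X$ violates. Taking expectations gives the first claim. The expected movement equals $\frac14\mathbf E\sum w_t\rho_t(u)$, which gives the second. ∎

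Let $\zeta=1/\lceil\varepsilon^{-2}\ln M\rceil$. Round each $w_t$ independently to an adjacent multiple $w'_t$ of $\zeta$, with $\mathbf Ew'_t=w_t$. Write $c_t=f_t+w'_tg_t$, and let $\operatorname{cost}'$ be the cost under $w'$.

**Lemma 4.** *The weights $w'$ determine an efficiently computable set of* bad *(time, pair) entries and a number $\Xi$ with the following properties. Each entry is bad with probability at most $1/M$, and $\mathbf E\Xi\le0$. Every solution $Y$ satisfies*
$$(1-3\varepsilon)\operatorname{cost}(Y)\le\operatorname{cost}'(Y)+\operatorname{bad}(Y)+\Xi,$$
*where $\operatorname{bad}(Y)$ sums $w_tg_t(Y)$ over the bad entries.*

Draw $\theta$ uniformly from $[0,1)$ and put $L_b=M^{b+1+\theta}$ for $b\ge0$. Let $B$ be least with $L_B\ge n$. When a level $b$ is fixed, we write
$$L=L_b,\qquad S=L_{b+1},\qquad s=\varepsilon L,\qquad W=L/\varepsilon .$$
An item $u$ is a *jumper* at level $b$ and step $t$ if $t$ is selected and $\rho_t(u)\ge s$.

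**Lemma 5.** *Given $R$ and $L$, we can efficiently maintain a random set of* walls *at half-integer positions of the line such that:*

(a) *Consecutive walls are between $L/20$ and $L$ apart. At any time, a given position holds a wall with probability $O(1/L)$.*

(b) *The expected number of creations and deletions of walls is $O(1/L)$ times the number of jumpers, summed over steps.*

(c) *Walls change only at selected steps. Surviving walls keep their order, move by less than $s$, and keep the number of non-jumpers on their left in $R$.*

(d) *If a non-jumper swaps with $k$ non-jumpers in a step, it changes sides of $O(k/L)$ surviving walls in expectation.*

Lemmas 4 and 5 are proved in the appendix.

A change of sides as in (d) is a *crossing*. By (c), the items crossing a wall to the left can be matched with those crossing it to the right. Matched items are *partners*, and they swap in $R$. The *size* $j$ of a crossing is the larger of the partners' values of $\rho_t$. By (1), the partners are within $2j$ of each other before and after the step. They lie in different buckets of $\sigma_t$.

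We build walls independently for the levels $0,\dots,B-1$. A *cell* is the interval between consecutive walls of one level. Let $H^b_t$ be the ordered partition obtained by cutting $R_t$ at all walls of levels at least $b$.

### 4.2. Derivation of the objective

Fix $b<B$. Walls of higher levels are *upper walls*. A *window* is specified by a pair of consecutive walls at each upper level, and contains the items whose homes lie between every such pair. The nonempty windows are the classes of $H^{b+1}_t$. Each has at most $S$ items.

A *plan* $P$ declares each item, at each time, a *host* or a *guest*. All items are hosts at time $0$. A host is located in the level-$b$ cell of its home. A guest is located at its *anchor*, which is $-\infty$, $+\infty$, or a level-$b$ wall within $W$ of $[1,n]$.

Sorting by window and then by location gives an ordered partition $Z_t$. Its ties are between hosts in one cell or between guests with one anchor. For tied guests we pessimistically put $g_t(Z)=1$ whenever $\sigma_t$ separates them.

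A guest $u$ is *safe* at time $t$ in the following cases:

- Its anchor is a wall in $[l_t(u)+2L,\ r_t(u)-2L]$.
- Its anchor is $+\infty$ and $r_t(u)\ge R_t(u)+2S$.
- Its anchor is $-\infty$ and $l_t(u)\le R_t(u)-2S$.

An item is *calm* if $\rho_t(u)<s$ and it is a host or a safe guest.

**Lemma 6.** *If two calm items share a window and one is a guest, then $g_t(Z)=0$ on this pair.*

**Proof.** A calm host has its home within $s$ of its bucket, and a safe wall is at least $2L$ inside its bucket. This settles the case of finite anchors, without using the window.

Suppose $u$ is at $+\infty$. The other item $v$ has $l_t(v)\le R_t(v)+s<r_t(u)$, so $u<_tv$ is impossible. If $v<_tu$, the same argument shows that $v$ is not at $+\infty$, so $v$ precedes $u$. The case $-\infty$ is symmetric. ∎

A pair is *special* at a time when it shares a window and contains a guest. A step is *affected* for the pair if the pair is special at one of its two times. An affected step is a *cut* if both items change window, or if they are tied hosts at one of its two times.

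Let $\tilde f_t(Z)$ be $f_t(Z)$ computed while ignoring all times before the pair's latest cut. Define
$$G(P)=\sum_{\text{pairs}}\Big[\sum_{t\text{ affected, not a cut}}\big(\tilde f_t(Z)-f_t(H^b)\big)+\sum_tw'_t\big(g_t(Z)-g_t(H^b)\big)\Big].$$

Let $\operatorname{ends}(P)$ count the occasions on which an item switches between host and guest without changing window. Let $\beta(P)$ be the sum of $w_t$ over all $(t,u,v)$ such that $u$ is not calm, $v$ is in its window, and $(t,\{u,v\})$ is bad. The objective at level $b$ is
$$F_b(P)=G(P)+3L\operatorname{ends}(P)+\beta(P).$$

The *noise* $\chi_b$, which does not depend on $P$, is the sum of two terms:

- the number of (pair, step) combinations in which both items change window and they share a window at one of the two times;
- the sum of $w'_tg_t(H^b)$ over all times $t$ and all pairs with both values of $\rho_t$ below $s$.

---

**Algorithm 1: TrackRank**

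1. Draw $R$, $w'$, $\theta$ and the walls.
2. For each $b<B$, compute a plan $\hat P_b$ by Lemma 8.
3. Let $Y^0=R$. Obtain $Y^{b+1}_t$ from the partition $Z_t$ of $\hat P_b$ by ordering tied hosts as in $Y^b_t$ and tied guests as in $Y^{b+1}_{t-1}$.
4. Output $Y=Y^B$.

---

The algorithm uses $\theta$ only to compare fixed multiples of the $L_b$ with polynomially bounded integers. So it may instead try polynomially many values of $\theta$ and keep the best output.

**Lemma 7.** *We have*
$$\operatorname{cost}'(Y)+\operatorname{bad}(Y)\le\operatorname{cost}'(R)+\operatorname{bad}(R)+\sum_b\big(F_b(\hat P_b)+3\chi_b\big).$$
*Moreover, every plan satisfies $G(P)\le\operatorname{cost}'(Z)-\operatorname{cost}'(H^b)+O(L\operatorname{ends}(P)+\chi_b)$.*

**Proof.** A cell has at most $L$ items, so there are at most $L\operatorname{ends}(P)+\chi_b$ cuts.

By induction, $Y^b$ refines $H^b$. Hence $Y^{b+1}$ and $Y^b$ agree on a pair whenever it is not special. At special times, $g_t(Y^{b+1})\le g_t(Z)$ and $g_t(Y^b)\ge g_t(H^b)$.

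Take a maximal run of special times, together with the steps entering and leaving it. On these steps, $Y^{b+1}$ flips at most $\sum\tilde f_t(Z)$ times, summed over non-cuts, plus twice per cut. The sequence $Y^b$ flips at least $\sum f_t(H^b)$ times, minus one if the entering step is a cut. Therefore
$$\operatorname{cost}'(Y^{b+1})-\operatorname{cost}'(Y^b)\le G(\hat P_b)+3L\operatorname{ends}(\hat P_b)+3\chi_b.$$

Suppose $Y$ violates a bad entry and $R$ does not. Take the highest level at which the pair is special at that time. There $g_t(Z)=1$, so by Lemma 6 the entry is counted in $\beta$. This proves the first claim.

For the second, note that $\tilde f_t(Z)\le f_t(Z)$. Among unaffected steps, $f_t(Z)\ne f_t(H^b)$ happens at most once per cut. ∎

### 4.3. Optimizing a plan

A *trip* is a maximal time interval during which an item is a guest in one window, together with its anchors. Its *marks* are the following times:

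- its first time;
- the times at which its anchor or the level-$b$ cell of its home changes;
- the *vote marks*, at which $w'_t>0$ and the item is not calm.

Let $\operatorname{size}(P)$ be the total number of marks. Let $\operatorname{load}(P)$ be $\operatorname{ends}(P)$ plus the sum of $w'_t$ over all vote marks.

**Lemma 8.** *For fixed $\varepsilon,M,h$, we can compute in polynomial time a plan $\hat P$ such that every plan $P$ satisfies*
$$F_b(\hat P)\le F_b(P)+O\big(L\operatorname{load}(P)+\chi_b+S\operatorname{size}(P)/h\big).$$

**Proof.** *Shortening $P$.* Making one guest a host at one time $t$ raises $F_b$ by $O(S)$. Indeed, at most $S$ pairs are concerned, and for each only the steps $t$, $t+1$ and one later step change. The operation adds at most two ends and one mark.

Scan each window in time. Whenever $hS$ marks have accumulated, *clear* it by making all its items hosts at the next time. Then interrupt every trip at each $h$-th mark. This takes $O(\operatorname{size}(P)/h)$ operations.

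Now every trip has at most $h$ marks. Call the period of a window between consecutive clearings a *piece*. Every piece has $O(hS)$ marks.

*The objective is pairwise.* Each term of $G$ depends on at most one trip of each of its two items, and these trips lie in one window. This is because steps at which both items change window are cuts, and $\tilde f_t$ looks back only through a run of guest ties. By inclusion and exclusion,
$$F_b(P)=F_b(\emptyset)+\sum_\alpha A(\alpha)+\sum_{\{\alpha,\alpha'\}}Q(\alpha,\alpha'),$$
where $\alpha,\alpha'$ range over the trips of $P$. Here $Q$ collects the second differences of the terms that involve both trips. It vanishes for trips in different pieces.

*Records.* Number all level-$b$ walls that ever exist consistently with their order, using Lemma 5(c). The *record* of a trip of $u$ lists:

- its marks, and the step at which it ends;
- the state of $u$ before and after each of these steps. If $u$ is outside the window, the state is the side on which it lies. Otherwise it is the anchor, if any, and the left wall of the home cell;
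- at each vote mark, $w'_t$, $l_t(u)$, and the left walls of the cells containing $l_t(u)\pm s$ and $r_t(u)\pm s$.

So a record consists of $O(h)$ polynomially bounded integers and a bounded amount of other data.

We claim that, up to a small error, $Q(\alpha,\alpha')$ is determined by these other data and by comparisons among the integers. The movement terms are determined, except that $f_t(H^b)$ may look back beyond the first common step. This gives an error of at most one, and only if the homes were tied just before that step. There are $O(L)$ such pairs per end, apart from pairs counted in $\chi_b$.

A loss term contributes to $Q$ only if both items are guests at time $t$ and $w'_t>0$. There are three cases.

- If both are calm, Lemma 6 shows that the contribution is $w'_tg_t(H^b)$, which is noise.
- If neither is calm, their recorded values $l_t$ give their order in $\sigma_t$.
- If only $v$ is calm, its home is within $s$ of its bucket. Its home cell then gives its order relative to $u$ in $\sigma_t$, except for $O(L)$ items $v$ near the ends of $I_t(u)$.

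Fix an arbitrary convention for the undetermined cases, and drop the noise. We obtain a function $\tilde Q=O(h)$ of the comparisons and the other data. On any piece of any plan, $\sum|Q-\tilde Q|$ is $O(L\cdot\text{load}+\text{noise})$, both measured on that piece.

*Types.* Suppose a piece of $P$ has $k=O(hS)$ trips. Choose at most $h^5$ splitting integers so that each open gap between them contains $O(k/h^4)$ of the recorded integers, counted with multiplicity. The *type* of a trip consists of its other data, the order of its own integers, and the splitter or gap containing each integer. The number of types is bounded.

The types of two trips determine $\tilde Q$ unless the trips have integers in a common gap. In any plan for this piece with the same type counts as $P$, there are $O(k^2/h^3)$ such pairs of trips. Such a plan therefore has the same load as $P$, and the same $\sum\tilde Q$ up to $O(k^2/h^2)=O(kS/h)$.

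*The search.* For each window and time interval, try all splitters and all vectors of type counts. There are polynomially many trips with at most $h$ marks. A dynamic program over items and times finds a compatible set of trips with the given counts that minimizes $\sum A(\alpha)$. Keep the candidate with the best true objective.

Finally, choose the clearing times of each window by a shortest path computation. The pieces, splitters and counts of $P$ are among those tried, and summing the errors over its pieces gives the bound. ∎

## 5. Our analysis

We construct from $X$ a plan $P^*_b$ for every level, and compare $\hat P_b$ with it.

### 5.1. Events

Let $\delta_t(u)=X_t(u)-R_t(u)$. Let $\lambda_t(u)$ be the largest $b$ with $|\delta_t(u)|\ge10L_b$, or $-1$ if there is none. Copies stay together in both $X$ and $R$, so $\lambda_t(u)=-1$ implies $\delta_t(u)=0$.

At level $b$, an item is *near* if $\lambda_t(u)<b$, a *walker* if $\lambda_t(u)=b$, and *far* if $\lambda_t(u)>b$. A walker is *marginal* if $|\delta_t(u)|<2W$.

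For the analysis only, *check* every selected step, and check every other step independently with probability $\min(1,w_t/\varepsilon^2)$. Put $\mu_t=w_t+\mathbf 1[t\text{ checked}]$ and
$$e_t(u)=\rho_t(u)+\operatorname{dist}(X_t(u),I_t(u))+|X_t(u)-X_{t-1}(u)|.$$
The *four positions* $R_{t-1}(u),R_t(u),X_{t-1}(u),X_t(u)$ are all within $e_t(u)$ of $I_t(u)$. Also put
$$\nu_t(u)=|X_t(u)-X_{t-1}(u)|+\rho_t(u)\mathbf 1[t\text{ selected}]+\#\{v:\ X_{t-1}(u)+\tfrac12\text{ lies between }R_{t-1}(v)\text{ and }R_t(v)\}.$$
These quantities do not depend on $\theta$. By (1) and Lemma 3,
$$\mathbf E\sum_{t,u}\mu_te_t(u)=O(\mathrm{OPT}/\varepsilon^2),\qquad \mathbf E\sum_{t,u}\nu_t(u)\le6\,\mathrm{OPT}.\tag{2}$$

An item $u$ has an *event* at level $b$ and step $t$ if one of the following holds:

- (E1) The step is checked and $e_t(u)\ge s$.
- (E2) One of $\pm10L,\pm2W$ lies between $\delta_{t-1}(u)$ and $\delta_t(u)$.
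- (E3) A level-$b$ wall is created or deleted within $2W$ of one of its four positions.

It has an *upper event* if it has an event at a higher level, or if it crosses an upper wall in a crossing of size at least $\varepsilon S$. Let $N$ and $N^+$ be the numbers of events and upper events. An item without an upper event can change window only by crossing an upper wall.

Let $q_b\ge0$ be a quantity defined at each level. Call it *negligible* if $\mathbf E\sum_bq_b\le C(\varepsilon)\,\mathrm{OPT}/\ln M$, where $C(\varepsilon)$ does not depend on $M$. Call it *small* if $\mathbf E\sum_bq_b=O(\varepsilon)\,\mathrm{OPT}$. We take $M$ so large that the finitely many negligible quantities below are small.

**Lemma 9.** *The following are negligible:*

(a) *$\sum_{t,u}\mu_t\min(e_t(u)^2/L,\,L)$, and the same sum with $S$ in place of $L$;*

(b) *the sum of $\min(j,S)$ over all crossings of upper walls, where $j$ is the size;*

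(c) *$LN$ and $SN^+$;*

(d) *the sum of $\nu_t(u)$ over marginal walkers, and the sum of $\nu_t(u)(|\delta_t(u)|+W)/S$ over all walkers;*

(e) *$\chi_b$.*

**Proof.** For every function $\varphi\ge0$,
$$\mathbf E_\theta\sum_b\varphi(L_b)\le\frac1{\ln M}\int_0^\infty\varphi(x)\,\frac{dx}x.\tag{3}$$
For $\varphi(x)=\min(e^2/x,x)$ the integral is $2e$, so (2) gives (a).

For (d), an item is marginal only when $L$ lies in a range of ratio $O(1/\varepsilon)$. For the second sum, apply (3) to $\varphi(x)=\mathbf 1[10x>|\delta|]\,|\delta|/x$, and note that $W/S=1/(\varepsilon M)$.

Summing Lemma 5(d) over the upper levels at which $u$ is not a jumper gives, at a selected step,
$$\mathbf E[\text{upper walls crossed by }u]=O(\min(\rho_t(u)/S,\,1)).\tag{4}$$
The sum in (b) is at most twice the sum of $\min(\rho_t(u),S)$ over the crossing items. So (b) follows from (a).

For (c), events (E1) are covered by (a), and they include all jumpers. Events (E2) are covered by (3), since $|\delta_t-\delta_{t-1}|\le\nu_t$. Each change of a wall causes $O(W)$ events (E3), so Lemma 5(b) covers these. For $SN^+$, use (b) and $\sum_{b<b'}L_{b+1}\le2L_{b'}$.

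For (e), an upper event accounts for $O(S)$ pairs in the first term of $\chi_b$. In the remaining pairs both items cross upper walls. An item in a crossing of size $j$ is within $2j$ of an end of its window. Charging each pair to its larger crossing therefore reduces to (b).

In the second term of $\chi_b$, a conflict $\{u,v\}$ is separated in $H^b$ with probability $O((\rho_t(u)+\rho_t(v))/L)$. Summing over conflicts reduces to (a). ∎

### 5.2. The comparison plan

**Near items** are hosts.

**Walkers** are guests. Put $y_t(u)=X_t(u)-5L\operatorname{sgn}\delta_t(u)$ and $J_t(u)=[X_t(u)-W,\ X_t(u)+W]$. If $t$ is checked and $e_t(u)<s$, intersect $J_t(u)$ with $[l_t(u)+2L,\ r_t(u)-2L]$.

Since $|\delta_t(u)|\ge10L$, this last interval contains $[y_t(u)-L,\ y_t(u)+L]$ whenever $e_t(u)<s$. So $J_t(u)$ always contains $[y_t(u)-L,\ y_t(u)+L]$.

When $u$ becomes a walker or has an event, *reset* its anchor to the wall nearest $y_t(u)$. Otherwise it keeps its wall if that wall lies in $J_t(u)$. If not, it *hops* to the nearest wall in $J_t(u)$. This rule does not depend on the upper walls or on $w'$.

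**Far items** are treated by stays. A *stay* is a maximal interval $[t_1,t_2]$ during which $u$ is far, with no upper event and no change of window at the steps $t_1+1,\dots,t_2$. The stay is *thin* if:

- $t_2<T$, and $u$ has no upper event at the steps $t_1$ and $t_2+1$;
- $e_t(u)<s$ at every $t\in[t_1,t_2]$ that is selected or has $w'_t>0$;
- at step $t_2+1$, it crosses an upper wall with a partner whose value of $\rho$ is below $s$.

During a thin stay, $u$ is a host. During any other stay, it is a guest at $+\infty$ or $-\infty$, according to the sign of $\delta_t(u)$. Leaving thin stays at home prevents slow drift from being paid for at every level.

This defines $P^*_b$. Call $u$ *restless* at time $t$ if $e_t(u)\ge s$ or $u$ is an unsafe walker. Every item that is not calm in $P^*_b$ is restless, and restlessness does not depend on $w'$.

A hop is *homeward* if its direction is $-\operatorname{sgn}\delta_t(u)$. A *turn* is a homeward hop of a non-marginal walker whose next hop has the opposite direction, with no reset in between.

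**Lemma 10.** *The following are small: $s\cdot\#\text{hops}$, $\ W\cdot\#\text{marginal hops}$, $\ L\cdot\#\text{turns}$, and $W\sum_tw_t\cdot\#\{u\text{ restless at }t\}$.*

**Proof.** At a step without a reset, let $\nu'_t(u)$ be $|X_t(u)-X_{t-1}(u)|$ plus the distance moved by the walker's old wall. That distance is at most the number of jumpers that change sides of the wall. Each such jumper either passes $X_{t-1}(u)+\frac12$, or starts or ends within $2W$ of $X_{t-1}(u)$. Hence, over any set of such walker steps,
$$\sum\nu'\le\sum\nu+O(WN).$$
An item is a walker at only one level at a time. So the total of $\nu'$ over all levels has expectation $O(\mathrm{OPT})$.

The distance from the anchor to $y_t(u)$ is at most $L$ after a reset. It grows by at most $\nu'_t(u)$ per step, and a hop reduces it by at least $L/20$. Thus
$$L\cdot\#\text{hops}=O\Big(\sum\nu'+LN+LN^+\Big).$$
This gives the first claim. Every marginal period begins with a reset, so the same bound holds with both sides restricted to marginal walkers. Lemma 9(d) then gives the second claim.

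Consider a non-marginal walker with $\delta_t(u)>0$. The left end of $J_t(u)$ is $X_t(u)-W$, and its right end is at least $X_t(u)-3L$. Therefore:
$$\text{a right hop lands at or before }X_t(u)-W+L,\qquad\text{a left hop lands at or after }X_t(u)-4L.\tag{5}$$
A right hop occurs only when the old wall is before $X_t(u)-W$. So $\sum\nu'\ge W-4L$ between the two hops of a turn. This gives the third claim.

For the last claim, items with $e_t(u)\ge s$ are covered by Lemma 9(a). For the others, condition on $R$, $\theta$, the walls and the earlier checks. A walker with $e_t(u)<s$ can be unsafe only if $t$ is unchecked, and then it would have hopped had $t$ been checked. For $p=\min(1,w_t/\varepsilon^2)$ we have $w_t(1-p)\le\varepsilon^2p$. The expected contribution is thus at most $\varepsilon^2W=s$ times the expected number of hops. ∎

Say that $v$ *covers* $u$ at time $\tau$ if $R_\tau(u)$ lies between $R_\tau(v)$ and a point $z$. Here $z$ is the anchor of $v$ if $v$ is a walker, and $z=R_\tau(v)+S\operatorname{sgn}\delta_\tau(v)$ if $v$ is far. A *covered crossing* consists of a crossing of an upper wall by $u$ at step $t$, a time $\tau\in\{t-1,t\}$, and an item $v$ covering $u$ at time $\tau$.

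**Lemma 11.** *The number of covered crossings is small.*

**Proof.** Let $j$ be the size of the crossing. Put $e^*=e_t(v)$, increased by $s$ if $v$ is a walker at time $t-1$ and at step $t$ it hops, is reset, or stops being a walker.

There is a boundary between buckets within $3j$ of $R_\tau(u)$. Both $R_\tau(v)$ and $X_\tau(v)$ are within $e^*$ of the single bucket $I_t(v)$. So if $R_\tau(u)$ lies between them, it is within $3j+e^*$ of one of them.

Otherwise $v$ is a walker, and $R_\tau(u)$ is within $W$ of $X_\tau(v)$. If moreover $j,e^*<s$, then the anchor is at least $2L-s$ inside $I_t(v)$, because step $t$ is checked. This forces $R_\tau(u)$ to be within $3j+e^*$ of $R_\tau(v)$. Since $W=s/\varepsilon^2$, in all cases $R_\tau(u)$ is within $O(\varepsilon^{-2}\max(j,e^*))$ of $R_\tau(v)$ or $X_\tau(v)$. It is also within $O(S)$ of $R_\tau(v)$.

Each crossing thus has $O(\varepsilon^{-2}\min(j,S))$ covering items with $e^*\le j$. These are negligible by Lemma 9(b).

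For $e^*>j$, fix $v$ and $t$. The value $e^*$ is independent of the upper walls. By (4), the expected number of these covered crossings is $O(\varepsilon^{-2}\min(e^{*2}/S,\,S))$. The part due to $e_t(v)$ is negligible by Lemma 9(a). The added $s$ contributes $O(\varepsilon^{-2}s^2/S)=O(s)$ per hop, event or upper event, which is small. ∎

**Lemma 12.** *Let $u$ be far with $\delta_t(u)>0$. Symmetric statements hold for $\delta_t(u)<0$.*

(a) *If $e_t(u)<\varepsilon S$, $\rho_t(v)<\varepsilon S$ and $R_t(v)\le R_t(u)+2S$, then $u<_tv$ is false.*

(b) *If $u$ has no upper event at step $t$, no item with $\rho_t<\varepsilon S$ passes from before $u$ to after $u$ in $R$. In particular, $u$ crosses no wall of level at least $b$ to the left.*

(c) *At any time, a window contains at most $2s$ items in thin stays.*

**Proof.** For (a), we have $r_t(u)\ge X_t(u)-\varepsilon S\ge R_t(u)+9S>l_t(v)$. For (b), such an item $v$ would satisfy $u<_tv$ and, by (1), lie within $2\varepsilon S$ of $u$. This contradicts (a).

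For (c), consider the items of the window that are in thin stays with $\delta>0$. Let $u$ be the first to leave, at step $t$. It crosses to the right, with a partner $x$ such that $x<_tu$ and $\rho_t(x)<s$. By (a), none of the other items is in an earlier bucket than $u$. So $x$ passes all of them, and there are fewer than $s$. ∎

### 5.3. The cost of the comparison plan

For a pair, let $\lambda_t$ be the larger of its two values $\lambda_t(u),\lambda_t(v)$, and put $\Lambda_t=\max(\lambda_{t-1},\lambda_t)$. For this pair and step, let $K$ denote $H^b$ if $\Lambda_t<b$, $X$ if $\Lambda_t=b$, and $H^{b+1}$ if $\Lambda_t>b$.

**Lemma 13.** *The sequence $Z$ of $P^*_b$ satisfies $\operatorname{cost}'(Z)\le\sum_{\text{pairs}}\sum_tc_t(K)+q_b$, where $q_b$ is small.*

**Proof.** **Step 1: ignoring windows when $\lambda_t=b$.** Fix a pair. At times with $\lambda_t=b$, let $U_t$ order the pair by location alone. At other times let $U_t=Z_t$.

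If $U_t\ne Z_t$, the items are in different windows and $Z_t$ agrees with $R_t$. Such a time raises the cost of $Z$ above that of $U$ by at most $w'_tg_t(R)$, plus $2$ if $Z_t\ne Z_{t-1}$ on the pair. The latter requires that $R$ flips the pair or that one of the items changes window.

Let $m$ be the larger $|\delta_t|$ of the pair. Anchors of walkers are within $W$ of their positions in $X$, so $U_t\ne R_t$ implies that the homes are within $2m+2W$. An upper wall separates them with probability $O((m+W)/S)$. As in Lemma 9(d), the contributions from flips and losses of $R$ are therefore negligible.

Suppose instead that $u$ changes window. An upper event accounts for $O(S)$ pairs. Otherwise $u$ crosses an upper wall. Then either the other item covers $u$, or $u$ is a walker and the other item is located between its home and its anchor, inclusive. The first case is Lemma 11. The second involves $O(|\delta_t(u)|+W)$ items, and is negligible by (4) and Lemma 9(d).

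It remains to compare $U$ with $K$.

**Step 2: breaks.** A step is a *break* for the pair in two cases.

- One of the items has an upper event. The break is *paid* if the homes are within $30S$ at one of its two times.
- Neither has an upper event, $\Lambda_t\le b$, and one of them has an event or a marginal hop. The break is *paid* if the positions in $X$ are within $2W$ at one of its two times.

We also count the end of time as a break. It is paid under the first distance condition if $\lambda_T>b$, and under the second if $\lambda_T=b$. A walker at time $T$ has had an event, and a far item has had an upper event. So the number of paid breaks is $O(SN^++WN+W\cdot\#\text{marginal hops})$, which is small.

At an unpaid break, the distance conditions imply that $U$ is strict at both times. They also imply that $U$ agrees there with the sequence $K$ of this step and of the adjacent stretches of non-break steps. In particular $c_t(U)=c_t(K)$.

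We give up $O(1)$ at each paid break. It then suffices to treat a stretch between consecutive breaks. Within it, each item keeps its class, and a walker or far item keeps the sign of $\delta$. If both items are near, then $U=H^b$ and there is nothing to prove. Otherwise we may assume that $U$ is strict and agrees with $K$ at the first and last times of the stretch.

**Step 3: stretches with $\lambda=b$.** If $g_t(U)>g_t(X)$, the positions in $X$ are within $2W$. By the proof of Lemma 6, one of the items is restless. The extra loss is thus small by Lemma 10. We turn to flips.

*Two walkers.* The new anchor is a nondecreasing function of the old anchor and of both ends of $J_t$. Suppose a flip puts $u$ after $v$ although $X_t(u)<X_t(v)$. Then some end of $J_t(u)$ exceeds the corresponding end of $J_t(v)$. So $t$ is checked and $v<_tu$.

Neither item has an event, hence $X_t(v)-X_t(u)<2s$. One of the two items hops, so there are $O(s)$ such flips per hop. Every other flip ends in agreement with $X_t$. The number of flips of $U$ exceeds that of $X$ by at most twice the number of exceptional flips, which is small.

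*A walker $u$ and a near item $v$.* A selected step is checked, so the anchor of $u$ after it lies $2L$ inside a bucket. A wall that is crossed has a bucket boundary within $2s$. Hence $v$ does not cross this anchor. The pair therefore flips only when $u$ hops over $v$. Marginal hops are breaks, so we may assume $\delta(u)\ge2W$, the negative case being symmetric.

By (5) and $|\delta(v)|<10L$, a flip by a right hop ends in agreement with $X_t$.

For a flip by a left hop, let $t^*$ be the time of the last left hop of $u$ before its next right hop. If the stretch has no further right hop, let $t^*$ be its last time. At time $t^*$, the order $U$ still has $u$ before $v$. If $X$ disagrees, then the hop at $t^*$ is a turn, and (5) gives
$$0<X_{t^*}(u)-X_{t^*}(v)\le14L.$$
So, with $O(L)$ exceptions per turn, every flip is followed by agreement with $X$ before the next flip. The excess is small by Lemma 10.

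**Step 4: stretches with $\lambda>b$.** Let $u$ be far, say with $\delta(u)>0$. Here $U=Z$ and $K=H^{b+1}$.

Extra loss occurs only inside a window. An item with $e_t\ge\varepsilon S$ accounts for at most $Sw'_t$, which is negligible in total. For the remaining pairs, Lemma 12(a) excludes $u<_tv$.

If $u$ is at $+\infty$, a loss would then require $v$ to be at $+\infty$ with $v<_tu$, which the same lemma excludes. If $u$ is in a thin stay and $w'_t>0$, then $u$ is calm. By Lemma 6, a loss is either noise or involves a restless $v$. By Lemma 12(c), each restless item accounts for at most $2sw'_t$. So the extra loss is small.

For flips, break the ties of $Z$ by $R$. This can only add flips. Call a step a *fallback* if $u$ goes from after $v$ to before $v$ in the resulting order. The number of flips exceeds that of $H^{b+1}$ by at most twice the number of fallbacks.

By Lemma 12(b), $R$ has no fallback. So at a fallback, the order differs from $R$ at some $\tau\in\{t-1,t\}$, and the items share a window at time $\tau$. Also, $u$ changes window only to the right.

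*Case 1: $u$ is at $+\infty$ at time $\tau$.* Then $\tau=t-1$, and $u$ covers $v$. If $v$ kept its window, it could not move to $+\infty$, and there would be no fallback. So this is a covered crossing.

*Case 2: $u$ is in a thin stay at time $\tau$.* Then $v$ is a guest at time $\tau$. There are three possibilities.

- The item $v$ keeps its window and its anchor. A fallback then requires $u$ to cross that anchor to the left, contrary to Lemma 12(b).
- The item $v$ is not far, and it has an event, hops, or crosses an upper wall. By Lemma 12(c), each such occurrence causes $O(s)$ fallbacks. The total is small by Lemmas 9 and 10 and by (4).
- The item $v$ is far and changes window. If $\tau=t-1$, then $v$ is at $-\infty$ and leaves to the left, which is no fallback. So $v$ has just entered at $+\infty$, with its home before that of $u$.

In the last situation, $v$ cannot pass $u$ in $R$ without an upper event. So either the stay of $v$ is ended by an upper event no later than the step at which $u$ leaves, or $v$ covers $u$ just before $u$ leaves. The first alternative gives $O(S)$ fallbacks per upper event. The second gives at most one per covered crossing.

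Hence the number of fallbacks is small. ∎

**Lemma 14.** *The quantities $L\operatorname{load}(P^*_b)$ and $\beta(P^*_b)$ are small, and $\mathbf E\sum_bL_b\operatorname{size}(P^*_b)\le C(\varepsilon,M)\,\mathrm{OPT}$.*

**Proof.** Ends occur only at events and upper events, and vote marks occur only at restless items. This bounds the load. Badness depends only on $w'$, so a restless item has at most $S/M=L$ bad entries in its window in expectation. This bounds $\beta$.

For the size, we list the sources of marks.

- There are at most $\operatorname{load}(P^*_b)/\zeta$ vote marks.
- A stay that is not thin is charged to an event, an upper event, a time with $w'_t>0$ and $e_t(u)\ge s$, or a crossing of size at least $s$.
- Other first times and all changes of anchor are charged to events, upper events, hops, and crossings of upper walls by walkers.

Lemmas 9 and 10 and (4) bound all of these as required.

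It remains to count changes of home cell. Apart from events, these are crossings of level-$b$ walls by guests. Which items are guests does not depend on these walls. By Lemma 5(d), it suffices to show that non-jumping guests make at most $C(\varepsilon,M)\,\mathrm{OPT}$ swaps with non-jumpers in $R$, in expectation over all levels. For walkers this is (2).

Consider a stay of a far guest $u$ with $\delta(u)>0$. Let $\mathcal D$ be the set of items after $u$ in $R$ within its window. By Lemma 12(b), each swap in question inside the stay moves an item from after $u$ to before $u$. That item leaves $\mathcal D$, has an upper event, or makes a crossing covered by $u$. An item can enter $\mathcal D$ only through an upper event or a crossing covered by $u$.

The number of swaps is therefore $O(S)$ per non-thin stay, plus $O(S)$ per upper event, plus $O(1)$ per covered crossing. ∎

### 5.4. Proof of Theorem 1

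Choose $h$ so large that $S\operatorname{size}(P^*_b)/h$ is small, which Lemma 14 allows. By Lemmas 7, 8, 13 and 14, up to a small term,
$$F_b(\hat P_b)\le\sum_{\Lambda_t=b}\big(c_t(X)-c_t(H^b)\big)+\sum_{\Lambda_t>b}\big(c_t(H^{b+1})-c_t(H^b)\big),$$
where the sums range over pairs and steps.

Now sum over $b$. For a pair and step with $\Lambda_t\ge0$, the terms telescope to $c_t(X)-c_t(H^0)$. If $\Lambda_t=-1$, there are no terms, and $c_t(X)=c_t(R)$. By Lemma 7,
$$\mathbf E[\operatorname{cost}'(Y)+\operatorname{bad}(Y)]\le\mathbf E\Big[\operatorname{cost}'(X)+\operatorname{bad}(R)+\sum|c_t(R)-c_t(H^0)|\Big]+O(\varepsilon)\,\mathrm{OPT}.$$

We have $\mathbf E\operatorname{cost}'(X)=\mathrm{OPT}$ and $\mathbf E\operatorname{bad}(R)=O(\mathrm{OPT}/M)$.

The last sum arises only from conflicts of $R_{t-1}$ and $\sigma_t$ between items tied in $H^0$ at time $t-1$ or $t$. Each contributes $O(w'_t+\mathbf 1[t\text{ selected}])$. An item lies in $O(L_0)$ such conflicts per step. Because of the copies, an item in any conflict has $\rho_t(u)\ge L_0$. By Lemma 9(a), the sum has expectation $O(\varepsilon)\,\mathrm{OPT}$.

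Lemma 4 now gives $\mathbf E\operatorname{cost}(Y)\le(1+O(\varepsilon))\,\mathrm{OPT}$. ∎

**Corollary 15.** *Suppose the votes are permutations of weight $1/D$, with $D\ge1$. There is a polynomial time learner that previews $\lceil2D/\varepsilon\rceil$ votes and has expected cost at most $(1+\varepsilon)^2$ times that of the best sequence of rankings.*

**Proof.** Let $k=\lceil2D/\varepsilon\rceil$, and require $\pi_t=\sigma_t$ at every $k$-th time, with a random offset. This raises the optimum by at most $\frac2k\sum_td(X_t,\sigma_t)\le\varepsilon\,\mathrm{OPT}$ in expectation. The blocks between these times are independent instances. By the triangle inequality, the final condition of a block is equivalent to giving its last vote weight $1$. Apply Theorem 1 to each block. ∎

If $\pi_t$ must be chosen before $\sigma_t$ is seen, no learner has a factor below $2$, even for two items (Chrobak et al., 1997).

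## 6. Conclusions and Future Work

We have shown that the best sequence of rankings can be approximated arbitrarily well in polynomial time, for arbitrary ties and weights. The exponent of the running time grows very quickly with $1/\varepsilon$, so the algorithm is not practical.

Two questions remain. (i) Can the exponent be made independent of $\varepsilon$? (ii) What is the best competitive ratio without a preview, and can it be attained in polynomial time?

## Appendix A. Deferred proofs

### A.1. Proof of Lemma 4

For an ordered pair $(u,v)$ and a time interval $J$, put
$$\Delta(J)=\sum_{t\in J:\ u<_tv}\big((1-\varepsilon)w_t-w'_t\big).$$
An entry with $u<_tv$ is bad if $\Delta([t,t'])>\varepsilon$ for some $t'\ge t$.

Let $a=\varepsilon/\zeta$, and write $w_t=\zeta(k+p)$ with $k$ an integer and $0\le p<1$. Then
$$\mathbf Ee^{-aw'_t}=e^{-\varepsilon k}\big(1-p(1-e^{-\varepsilon})\big)\le e^{-a(1-\varepsilon)w_t}.$$
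So $e^{a\Delta([t,t'])}$ is a nonnegative supermartingale in $t'$. By the maximal inequality, an entry is bad with probability at most $e^{-a\varepsilon}\le1/M$.

Consider a maximal interval $J$ during which $Y$ puts $v$ before $u$. Splitting $J$ at its first entry that is not bad shows that $\Delta(J)$ is at most $\varepsilon$ plus the weight of the bad entries in $J$. A pair with $f\ge1$ flips has at most $2f$ such intervals, counting both orientations.

For each pair, oriented so that $\pi_0$ puts $v$ before $u$, let $\xi=(e^{a\Delta([1,T])}-1)/a$. Then $\mathbf E\xi\le0$ and $\xi\ge\max(\Delta([1,T]),-\varepsilon)$.

A pair without flips contributes at most $\xi$ to the sum of the $\Delta(J)$. A pair with $f\ge1$ flips contributes at most $\xi+3\varepsilon f$ plus its violated bad weight. Let $\Xi$ be the sum of the $\xi$, and sum over pairs. ∎

### A.2. Proof of Lemma 5

Put one *slot* at every integer position. At a selected step, delete the slots of the jumpers and insert new slots at their new positions. All other slots keep their order.

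Let $m=\lfloor L/14\rfloor$. Partition the slots into segments whose sizes at creation lie in $[3m,6m)$. A segment is dissolved once it has undergone at least $m/2$ insertions and deletions. While a maximal nonempty run of dissolved slots has fewer than $3m$ slots, dissolve the next segment to its right as well. This happens at most twice per run. Then divide each run into new segments. The number of segments created or dissolved is $O(1/m)$ per jumper.

When a segment is created, put its slots $m+1,\dots,2m$ in random order. Its wall stands immediately after the first surviving slot in this order. If that slot is deleted, the wall is deleted and a new one is created.

At least $m/2$ of these slots survive, and the wall is uniform among them. At least $m/2$ slots of the segment lie on each side of the wall, and the segment has fewer than $6.5m$ slots. This gives (a). A deletion hits the wall with probability at most $2/m$, which gives (b).

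For (c), the surviving slots are the positions of the non-jumpers in increasing order, together with the fixed slots outside $[1,n]$. Each non-jumper moves by less than $s$, so each order statistic of their positions does too.

For (d), the rank of the item among the non-jumpers changes by at most $k$. It can therefore cross only walls attached to $k$ specific slots, and (a) applies. ∎
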